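\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[Finiteness and Lipschitz continuity]{When finiteness implies Lipschitz continuity\\ of infinite horizon value functions:\\ a criterion for control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider control-affine systems with unconstrained controls, and running costs that are measurable in time, twice differentiable in state and control, and of quadratic growth in the control. We characterize the systems for which, whatever the cost, every finite solution of the Dynamic Programming Principle that is bounded below at each time is locally Lipschitz in the state. This holds if and only if every abnormal extremal on a half-line has infinite Morse index, and if and only if the system is controllable to its motions with a square-root estimate. Otherwise, some bounded value function is not H\"older continuous with any exponent above $2/3$; this exponent is sharp. Semiconcavity is automatic exactly when there are no abnormal extremals on half-lines.

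For smooth nonlinear systems with a compact control set, we prove a sufficient condition of the same kind for separable value functions. It applies to the Dubins car, whose optimal-time function is discontinuous.
\end{abstract}

\maketitle

\section{Introduction}

On an infinite horizon, the Pontryagin Maximum Principle (PMP) may hold only in abnormal form \cite{Halkin}. Lipschitz continuity of the value function restores the normal form and identifies the co-state as a generalized gradient \cite{CF,Kh}. This continuity is usually derived from assumptions at infinity: the cost must decay faster than neighboring motions separate; see \cite{AK,BLS,CF,FS}.

Khlopin \cite{Kh} proposed a different approach. He treated many optimality criteria at once by working with an arbitrary solution of the Dynamic Programming Principle (DPP), and he showed that, for certain systems, such a solution is Lipschitz as soon as it is finite. His theorems require the solution to have a product form and the optimal-time function to satisfy a Lipschitz estimate. This leaves a basic question: \emph{for which control systems does finiteness imply Lipschitz continuity?}

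We answer it for all forward complete control-affine systems that are smooth in the state and have unconstrained controls. The costs are measurable in time, $C^2$ in state and control, and of quadratic growth in the control. Solutions of DPP are assumed finite and bounded below at each time. No product form, discount, bracket condition, or bound on the corank is imposed. Call an abnormal extremal defined on a half-line an \emph{abnormal ray}. Each system falls into exactly one of three classes (Theorems~\ref{main} and~\ref{semi}).
\begin{itemize}
\item There are no abnormal rays. Then all solutions are locally semiconcave in the state.
\item Abnormal rays exist and all have infinite Morse index. Then all solutions are locally Lipschitz in the state, but some are not semiconcave.
\item Some abnormal ray has finite index. Then, for a suitable cost, the value function is bounded and is not H\"older continuous with any exponent above $2/3$.
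\end{itemize}
The number $2/3$ cannot be lowered. The first two classes together are also characterized by controllability: a point at distance $\delta$ from a motion can be brought onto it, possibly after a long time, by changing the control by $O(\sqrt\delta)$ in $L^2$.

The closest earlier results concern a fixed finite horizon. Cannarsa and Rifford \cite{CR} proved semiconcavity in the absence of singular minimizers. Agrachev and Lee \cite{AL} proved that the point-to-point cost is locally Lipschitz when no abnormal extremal has finite index on the given interval; see \cite{AS} for the index theory and \cite{Rifford} for later developments. For the minimum time function of a H\"ormander system, Lipschitz continuity is characterized through singular optimal trajectories in \cite{ACS}. Our sufficiency proofs use the mechanisms of \cite{AL,CR}. The half-line brings two new features. First, the index may accumulate over time, so our criterion can hold when the hypothesis of \cite{AL} fails on every bounded interval (Example~\ref{popov}). Second, a ray of finite index has a tail of index zero. From such a tail we construct an irregular value function, and this makes the condition necessary.

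For nonlinear systems with a compact control set and smooth data, we prove only sufficiency (Theorem~\ref{bounded}). There we keep the product form of \cite{Kh}, and an index condition replaces the estimate on the optimal time.

Section~\ref{defs} contains the definitions and Section~\ref{results} the main statements. Sufficiency is proved in Section~\ref{suff} and necessity in Section~\ref{nec}. Section~\ref{comp} treats bounded controls. We finish with examples.

\section{Problem Statement and Definitions}\label{defs}

{\bf The control system.}
Up to the end of Section~\ref{nec}, we consider
\begin{equation}\label{sys}
\dot x=f(t,x,u)=g_0(t,x)+\sum_{i=1}^k u_i\,g_i(t,x),\qquad x\in\R^m,\quad u\in\R^k,
\end{equation}
with controls in $\U=L^2_{loc}(\R_{\ge0},\R^k)$. The fields $g_i$ are measurable in $t$ and $C^\infty$ in $x$. They and all their $x$-derivatives are locally bounded in $(t,x)$. We assume that, for every $u\in\U$, the motion $x_{b,t,u}$ with $x(t)=b$ exists on $[t,\infty)$. A \emph{process} is a pair $(x,u)$ satisfying \eqref{sys}.

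\begin{definition}
A running cost $f_0(t,x,u)$, measurable in $t$ and $C^2$ in $(x,u)$, is \emph{regular} if for each $T>0$ there are $c>0$, a nonnegative $\gamma\in L^2(0,T)$, and a locally bounded function $C(x)$ such that, on $[0,T]\times\R^m\times\R^k$,
\begin{equation}\label{cost}
f_0\ge c|u|^2-\gamma(t)^2,\qquad
|\partial_x^i\partial_u^j f_0|\le C(x)\big(\gamma(t)+|u|\big)^{2-j}\quad(i+j\le2).
\end{equation}
\end{definition}
For instance, $e^{\mu t}(|u|^2+g(x))$ is regular for every $\mu\in\R$ and every $g\in C^2$ bounded below.

\medskip
{\bf Value functions.}
Put $J(t,b;u,T)=\int_t^T f_0(s,x_{b,t,u}(s),u(s))\,ds$. A function $\V$ \emph{satisfies DPP} on a time interval if
$$\V(t,b)=\inf_{u\in\U}\big[J(t,b;u,T)+\V(T,x_{b,t,u}(T))\big]$$
for all $b$ and all $t\le T$ in this interval. By a \emph{finite solution} we mean a function $\V:\R_{\ge0}\times\R^m\to\R$ that satisfies DPP and is such that each $\V(t,\cdot)$ is bounded below. No continuity or measurability is assumed.

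By additivity of $J$, the functions
$$V^T(t,b)=\inf_{u\in\U}J(t,b;u,T),\qquad V^{inf}(t,b)=\inf_{u\in\U}\liminf_{T\to\infty}J(t,b;u,T)$$
satisfy DPP on $[0,T]$ and on $\R_{\ge0}$, respectively. Further solutions arise from asymptotic constraints \cite[Section~4]{Kh}. If $f_0\ge0$, all these functions are nonnegative, and $V^{all}=\lim_{T\to\infty}V^T$ exists in $[0,+\infty]$.

\medskip
{\bf Abnormal rays.}
Let $(x,u)$ be a process on $[t_0,\infty)$. Evaluating the derivatives of $f$ along it, consider the equations
\begin{equation}\label{lin}
\dot y=f_x\,y+f_u\,v,\qquad\qquad -\dot\psi=\psi f_x .
\end{equation}
A function $v\in L^2(t_0,\infty)$ is a \emph{closed variation} if both $v$ and the solution $y$ with $y(t_0)=0$ vanish for all large $t$. For a solution $\psi$ and a closed variation $v$, put
\begin{equation}\label{form}
I_\psi(v)=-\int_{t_0}^\infty\big[\psi f_{xx}(y,y)+2\psi f_{xu}(y,v)\big]\,dt .
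\end{equation}

\begin{definition}
The triple $(x,u,\psi)$ is an \emph{abnormal ray} from $(t_0,x(t_0))$ if $\psi\ne0$ and $\psi f_u=0$ a.e.\ on $[t_0,\infty)$. Its \emph{index} is the supremum of the dimensions of the spaces of closed variations on which $I_\psi$ is negative definite.
\end{definition}
Abnormal rays are the solutions of the PMP relations with zero cost multiplier. Neither they nor their indices depend on $f_0$.

\begin{definition}
Let $\beta>0$. System \eqref{sys} is \emph{$\beta$-controllable to motions} if, for every $t_0\geq0$ and every process $(x,u)$ on $[t_0,\infty)$, there are $T>t_0$ and $C$ with the following property. For each $b$ close to $x(t_0)$, some control $u'$ satisfies
$$x_{b,t_0,u'}(T)=x(T),\qquad \|u'-u\|_{L^2(t_0,T)}\le C|b-x(t_0)|^\beta .$$
\end{definition}

{\bf The initial-point map.}
Fix a process $(x,u)$ on $[t_0,T]$. Let $E(v,e)$ be the position at time $t_0$ of the motion that has control $u+v$ and passes through $x(T)+e$ at time $T$. By the implicit function theorem for the integral equation, $E$ is $C^\infty$ near the origin of $L^2(t_0,T)\times\R^m$. The variational equations give, for every solution $\psi$ of \eqref{lin},
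\begin{equation}\label{first}
\psi(t_0)E'(0)(v,e)=\psi(T)e-\int_{t_0}^T\psi f_u v\,dt .
\end{equation}
The kernel of $E_v(0)$ consists of the closed variations that vanish after $T$, and on this kernel
\begin{equation}\label{second}
\psi(t_0)E_{vv}(0)(v,v)=I_\psi(v).
\end{equation}

We also use the standard weak continuity of control-affine systems. If $u_n\to u$ weakly in $L^2(t_0,T)$ and the corresponding motions $x_n$ converge to $x$ at one end of $[t_0,T]$, then they converge uniformly. (Cut off the $g_i$ away from $x$ and apply the Arzel\`a--Ascoli theorem.)

\section{Necessary and Sufficient Conditions of Lipschitz Continuity}\label{results}

\begin{theorem}\label{main}
For system \eqref{sys}, the following conditions are equivalent:
\begin{enumerate}
\item for every regular cost, every finite solution $\V$, and every $t\ge0$, the function $\V(t,\cdot)$ is locally Lipschitz;
\item for every regular cost with bounded $V^{inf}$ and every $t\ge0$, the function $V^{inf}(t,\cdot)$ is, near each point, H\"older continuous with some exponent greater than $2/3$;
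\item the system is $\frac12$-controllable to motions;
\item the system is $\beta$-controllable to motions for some $\beta>1/3$;
\item every abnormal ray has infinite index.
\end{enumerate}
\end{theorem}

By Example~\ref{cubic}, the exponents $2/3$ and $1/3$ themselves cannot be allowed in (2) and (4).

A continuous function $S$ is \emph{locally semiconcave} if an inequality $S(b+h)+S(b-h)-2S(b)\le C|h|^2$ holds near each point.

\begin{theorem}\label{semi}
The functions $\V(t,\cdot)$ are locally semiconcave for all regular costs, all finite solutions, and all $t\ge0$ if and only if \eqref{sys} has no abnormal rays.
\end{theorem}

The implication $(5)\Rightarrow(1)$ is the case $\V_n\equiv\V$ of the next result, which is local and uniform in the horizon.

\begin{theorem}\label{local}
Let $f_0$ be regular, and suppose that no abnormal ray from $(t_0,b)$ has index at most $m+1$. Let $\tau_n\to\infty$, and let $\V_n:[0,\tau_n]\times\R^m\to\R\cup\{+\infty\}$ satisfy DPP. Assume that $\sup_n\V_n(t_0,b)<\infty$ and that, for each $T$, the functions $\V_n(T,\cdot)$ with $\tau_n\ge T$ have a common lower bound.

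Then, for all large $n$, the functions $\V_n(t_0,\cdot)$ are finite and Lipschitz with a common constant on a common neighborhood of $b$.
\end{theorem}

Taking $\V_n=V^{inf}$ or $\V_n=V^n$, we obtain the following.

\begin{corollary}
Assume condition {\rm(5)}, and let $f_0\ge0$ be regular. Then each of $V^{inf}(t,\cdot)$ and $V^{all}(t,\cdot)$ is Lipschitz near every point at which it is finite.
\end{corollary}

{\bf The Maximum Principle.}
Under (5), the normal PMP and the initial sensitivity relation of \cite[Theorem~3.1]{Kh} hold with no continuity assumption on $\V$. Write $\partial_x^+$ for the limiting superdifferential in $x$, and put $H=\psi f-f_0$.

\begin{corollary}
Assume condition {\rm(5)}. Let $f_0$ be regular and convex in $u$, and let $\V$ be a finite solution. Let a process $(x^*,u^*)$ from $(0,b)$ be optimal in view of $\V$, that is,
$$\V(0,b)=J(0,b;u^*,T)+\V(T,x^*(T))\qquad\forall T\geq0 .$$
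Then there is a solution of $-\dot\psi=H_x$ along this process such that $u^*(t)$ maximizes $H$ for a.e.\ $t$ and $-\psi(0)\in\partial_x^+\V(0,b)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, $\V(0,\cdot)$ is locally Lipschitz, so $\partial_x^+\V(0,b)$ is compact. Take $T>0$ and a finite-dimensional subspace $L\subset L^2(0,T)$. Let $j(v)$ be the cost of the process that defines $E(v,0)$. By DPP, $j(v)-\V(0,E(v,0))$ has a local minimum on $L$ at $v=0$. The chain rule for limiting subgradients \cite[Chapter~10]{RW} gives $\zeta\in\partial_x^+\V(0,b)$ with $j'(0)=\zeta E_v(0)$ on $L$.

Let $\psi$ solve $-\dot\psi=H_x$, $\psi(0)=-\zeta$. After integration by parts, the last equality becomes $\int H_uv\,dt=0$ for all $v\in L$. This is a closed condition on $\zeta$. By compactness, one $\zeta$ serves all $T$ and $L$. Then $H_u=0$ a.e., and $H$ is concave in $u$.
\end{proof}

\section{Proofs of Sufficiency}\label{suff}

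The first lemma is a quadratic covering result of the type used in \cite{AL}. We prove it by penalization, a method used for index estimates in \cite{Ar}. The linear maps $\ell_n$ will account for the first-order change of the cost.

\begin{lemma}\label{cover}
Let $B\subset\R^N$ be a closed ball centered at $0$, and let $\Phi_n\to\Phi$ in $C^2(B,\R^s)$. Let $\ell_n:\R^N\to\R^q$ be a bounded sequence of linear maps, and let $y_n\to\Phi(0)$. Suppose that, for each unit covector $\lambda$ with $\lambda\Phi'(0)=0$, the form $\lambda\Phi''(0)$ is negative definite on a subspace of dimension greater than $s+q$.

Then there is $C$ such that, for all large $n$, some $a_n\in B$ satisfies
$$\Phi_n(a_n)=y_n,\qquad |a_n|^2+|\ell_na_n|\le C|y_n-\Phi_n(0)| .$$
\end{lemma}

\begin{proof}
Put $\delta_n=|y_n-\Phi_n(0)|$; then $\delta_n\to0$. If the claim fails, then along a subsequence there are positive $\kappa_n\to0$ such that $\Phi_n(a)=y_n$ has no solution in $B$ with $\kappa_n(|a|^2+|\ell_na|)\le\delta_n$. Increasing $\kappa_n$, we may assume that $\kappa_n\ge\sqrt{\delta_n}$. Let $a_n$ minimize
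$$|\Phi_n(a)-y_n|+\kappa_n\big(|a|^2+|\ell_na|\big)$$
on $B$. Comparison with $a=0$ gives $\kappa_n(|a_n|^2+|\ell_na_n|)\le\delta_n$. Hence $a_n\to0$ and $\Phi_n(a_n)\ne y_n$.

Let $\lambda_n$ be the unit covector in the direction of $\Phi_n(a_n)-y_n$. For large $n$, the minimum is interior, so
$$|\lambda_n\Phi_n'(a_n)|\le\kappa_n\big(2|a_n|+\|\ell_n\|\big).$$
Along a direction $v\in\ker\Phi_n'(a_n)\cap\ker\ell_n$, the minimized function is twice differentiable at $a_n$. Therefore
$$\lambda_n\Phi_n''(a_n)(v,v)+2\kappa_n|v|^2\ge0 .$$
These directions form a subspace of codimension at most $s+q$. Pass to a subsequence along which the subspaces converge and $\lambda_n\to\lambda$. Then $\lambda\Phi'(0)=0$, and $\lambda\Phi''(0)\ge0$ on a subspace of codimension at most $s+q$. This contradicts the hypothesis.
\end{proof}

\begin{lemma}\label{transfer}
Let $f_0$ be regular. Let $(x,u)$ be a process from $(t_0,b)$ that is not part of an abnormal ray of index at most $m+1$. Then there is $T>t_0$ with the following property.

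Let $b_n,b_n'\to b$, and let $u_n\to u$ weakly in $L^2(t_0,T)$. Put $x_n=x_{b_n,t_0,u_n}$ and $\delta_n=|b_n'-b_n|$. Then there are $C$ and controls $u_n'$ such that, for all large $n$,
\begin{gather*}
x_{b_n',t_0,u_n'}(T)=x_n(T),\qquad \|u_n'-u_n\|^2_{L^2(t_0,T)}\le C\delta_n,\\
J(t_0,b_n';u_n',T)\le J(t_0,b_n;u_n,T)+C\delta_n .
\end{gather*}
\end{lemma}

\begin{proof}
For a unit covector $\lambda$, let $\psi$ solve \eqref{lin} with $\psi(t_0)=\lambda$. By assumption, one of the following holds:
\begin{itemize}
\item[(a)] $\int\psi f_uv\,dt\ne0$ for some compactly supported $v\in L^2$;
\item[(b)] $I_\psi$ is negative definite on the span of $m+2$ linearly independent closed variations.
\end{itemize}
Either property persists, with the same functions $v$, for nearby $\lambda$. By compactness of the sphere, finitely many functions $v_1,\dots,v_N$ serve all $\lambda$. Choose $T$ beyond their supports, and put $\Phi(a)=E(\sum a_iv_i,0)$. By \eqref{first} and \eqref{second}, $\Phi$ satisfies the hypothesis of Lemma~\ref{cover} with $s=m$ and $q=1$.

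Consider the motion with control $u_n+\sum a_iv_i$ that ends at $x_n(T)$. Denote its initial point by $\Phi_n(a)$ and its cost by $j_n(a)$. The $u_n$ are bounded in $L^2$, and $x_n\to x$ uniformly. By Gronwall's inequality, for $a$ in a fixed ball $B$ these motions exist on $[t_0,T]$ and are bounded uniformly in $n$, together with their $a$-derivatives up to order three. By weak continuity, $\Phi_n\to\Phi$ pointwise, hence in $C^2(B)$.

By \eqref{cost}, the first two $a$-derivatives of the integrand of $j_n$ are bounded by a constant times $(\gamma+|u_n|+\sum|v_i|)^2$. Consequently,
\begin{equation}\label{taylor}
j_n(a)\le j_n(0)+\ell_na+C|a|^2\qquad\forall a\in B
\end{equation}
for a bounded sequence of linear functionals $\ell_n$. Apply Lemma~\ref{cover} with $y_n=b_n'$, and let $u_n'$ be the control corresponding to $a_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
We claim that there are no sequences $b_n,b_n'\to b$, indexed by an infinite set of integers $n$, such that $\delta_n=|b_n'-b_n|>0$, the values $\V_n(t_0,b_n)$ are bounded above, and
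\begin{equation}\label{blow}
\big(\V_n(t_0,b_n')-\V_n(t_0,b_n)\big)/\delta_n\to+\infty .
\end{equation}
Suppose that they exist. Choose processes $(x_n,u_n)$ from $(t_0,b_n)$ such that
\begin{equation}\label{near}
J(t_0,b_n;u_n,T)+\V_n(T,x_n(T))\le\V_n(t_0,b_n)+\delta_n
\end{equation}
for $T=\tau_n$. By DPP, \eqref{near} then holds for all $T\in[t_0,\tau_n]$. The lower bounds on $f_0$ and $\V_n(T,\cdot)$ show that the $u_n$ are bounded in each $L^2(t_0,T)$. A diagonal subsequence converges weakly on every bounded interval to some control $u$.

Apply Lemma~\ref{transfer} to the process from $(t_0,b)$ with control $u$. By DPP and \eqref{near},
$$\V_n(t_0,b_n')\le J(t_0,b_n';u_n',T)+\V_n(T,x_n(T))\le\V_n(t_0,b_n)+(C+1)\delta_n .$$
This contradicts \eqref{blow} and proves the claim.

The claim with $b_n\equiv b$ shows that, for large $n$, the $\V_n(t_0,\cdot)$ have a common upper bound on a common neighborhood of $b$. If the theorem failed, we could therefore select sequences excluded by the claim.
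\end{proof}

This proves $(5)\Rightarrow(1)$ in Theorem~\ref{main}. Lemma~\ref{transfer} with $u_n\equiv u$, $b_n\equiv b$, and $f_0=|u|^2$ gives $(5)\Rightarrow(3)$, since $T$ does not depend on the sequence $b_n'$. The implications $(1)\Rightarrow(2)$ and $(3)\Rightarrow(4)$ are immediate.

\begin{proof}[Proof of sufficiency in Theorem~\ref{semi}]
We already know that $\V(t_0,\cdot)$ is locally Lipschitz. Suppose that its second differences at points $b_n\to b$ with steps $h_n\to0$, divided by $|h_n|^2$, tend to $+\infty$. Choose $u_n$ as in \eqref{near}, with $\V_n=\V$, $\tau_n=n$, and $\delta_n=|h_n|^2$. Pass to a weak limit as before.

In the proof of Lemma~\ref{transfer}, alternative (a) now holds for every $\lambda$, so we can make $\Phi'(0)$ surjective. The restrictions of the $\Phi_n$ to a suitable $m$-dimensional subspace then have inverses on a common neighborhood of $b$, with uniform $C^2$ bounds. This gives $a_n^\pm$ with
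$$\Phi_n(a_n^\pm)=b_n\pm h_n,\qquad a_n^\pm=O(|h_n|),\qquad a_n^++a_n^-=O(|h_n|^2).$$
Add the inequalities \eqref{taylor} for $a_n^+$ and $a_n^-$, and use DPP and \eqref{near}. The second difference is at most $O(|h_n|^2)$, a contradiction.
\end{proof}

\section{Proofs of Necessity}\label{nec}

Let $(x^*,u^*,\psi)$ be an abnormal ray of finite index. We show that conditions (4) and (2) both fail.

\medskip
{\bf A tail of index zero.}
Suppose that every tail of the ray has a closed variation with $I_\psi<0$. Then we can choose infinitely many such variations whose pairs $(y,v)$ have disjoint supports. Extended by zero, they are closed variations of the original ray, and they are mutually orthogonal for \eqref{form}. This contradicts the finiteness of the index.

Replacing the ray by a tail $[t_0,\infty)$, we may thus assume that
\begin{equation}\label{zero}
I_\psi\ge0\ \text{ on all closed variations},\qquad|\psi(t_0)|=1 .
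\end{equation}
For another process $(x,u)$, we now write $y=x-x^*$ and $v=u-u^*$. Identifying vectors with covectors, put $b_\delta=x^*(t_0)-\delta\psi(t_0)$.

\begin{lemma}\label{barrier}
For each $T>t_0$, there is $C_T\ge1$ with the following property. If a process starts at $(t_0,b_\delta)$ with $\delta>0$, and $\sigma=\|v\|_{L^2(t_0,T)}+|y(T)|\le1/C_T$, then
$$\delta\le|\psi(T)y(T)|+C_T\,\sigma\big(\delta+|y(T)|+\sigma^2\big).$$
\end{lemma}

\begin{proof}
Put $e=y(T)$, so that $E(v,e)-E(0)=-\delta\psi(t_0)$. Taylor's formula and \eqref{first} give
\begin{gather*}
E_v(0)v=O(\delta+|e|+\sigma^2),\\
-\delta=\psi(T)e+\tfrac12\psi(t_0)E_{vv}(0)(v,v)+O(\sigma|e|+\sigma^3).
\end{gather*}
Let $v^0$ be the orthogonal projection of $v$ onto $\ker E_v(0)$. Since $E_v(0)$ has finite rank, the first relation gives $\|v-v^0\|=O(\delta+|e|+\sigma^2)$. By \eqref{second},
$$\psi(t_0)E_{vv}(0)(v,v)=I_\psi(v^0)+O(\sigma\|v-v^0\|).$$
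Substitute this into the second relation and use $I_\psi(v^0)\ge0$.
\end{proof}

For $y(T)=0$ and small $\sigma$, the lemma gives $\delta\le2C_T\|v\|^3$. Hence (4) fails.

\medskip
{\bf Construction of the cost.}
We have no control over the growth of $C_T$. We compensate for it by making late corrections very expensive.

Put $T_j=t_0+j$ and $\sigma_j=\|v\|_{L^2(T_j,T_{j+1})}+|y(T_{j+1})|$. Apply Taylor's formula and \eqref{first} on $[T_j,T_{j+1}]$. We obtain constants $A_j\ge1$ such that, whenever $\sigma_j\le1/A_j$,
\begin{equation}\label{step}
|y(T_j)|\le A_j\sigma_j,\qquad
|\psi(T_j)y(T_j)-\psi(T_{j+1})y(T_{j+1})|\le A_j\sigma_j^2 .
\end{equation}
Choose positive numbers $\eps_j$ successively so that
\begin{equation}\label{eps}
\eps_0\le e^{-4},\qquad 4A_j\eps_{j+1}\le\eps_j,\qquad C_{T_{j+1}}\le\ln(1/\eps_j).
\end{equation}
Take a smooth function $K\ge1$ on $\R_{\ge0}$ with $K\ge\eps_{j+1}^{-2}$ on $[T_j,T_{j+1}]$. Take also a smooth function $r>0$ so small that the following holds for each $i\ge1$ and $\tau\in[T_{i-1},T_i]$: if $|y(\tau)|<r(\tau)$ and $v=0$ on $[\tau,T_i]$, then
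\begin{equation}\label{radius}
\big(1+|\psi(T_i)|\big)\,|y(T_i)|\le\eps_i^2 .
\end{equation}
Such an $r$ exists by Gronwall's inequality.

On $[0,t_0)$, set $u^*=0$ and $x^*=x^*(t_0)$. Let $\chi:\R^m\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi(x)=1$ for $|x|\geq1$. Define
$$\varphi(t,x)=\chi\Big(\frac{x-x^*(t)}{r(t)}\Big),\qquad
f_0=K(t)|u-u^*(t)|^2+\varphi_t+\varphi_x f(t,x,u).$$
On a bounded time interval, $\varphi_t+\varphi_xf$ is affine in $u$ and vanishes for $x$ outside a compact set. It is $O(1+|u^*(t)|+|u|)$ together with its $x$-derivatives. Hence $f_0$ is regular. It is smooth if $u^*$ and the $g_i$ are smooth and we extend $x^*,u^*$ smoothly instead; in general it is only measurable in $t$.

Along a process, $\varphi_t+\varphi_xf$ is the derivative of $\varphi(t,x(t))$. Therefore $V^{inf}=W-\varphi$, where
\begin{equation}\label{W}
W(t,b)=\inf_{u\in\U}\Big[\int_t^\infty K|u-u^*|^2\,ds+\liminf_{T\to\infty}\varphi(T,x_{b,t,u}(T))\Big].
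\end{equation}
Taking $u=u^*$, we see that $0\le W\le1$ and $W(t_0,x^*(t_0))=0$. In particular, $V^{inf}$ is bounded.

\begin{lemma}\label{lower}
If $\delta>0$, $0<\eta<\eps_0$, and $W(t_0,b_\delta)<\eta^2$, then
$$\delta\le22\,\eta^3\ln(1/\eta).$$
\end{lemma}

\begin{proof}
Take a process from $(t_0,b_\delta)$ for which the bracket in \eqref{W} is less than $\eta^2<1$. There are arbitrarily large $\tau$ with $|y(\tau)|<r(\tau)$. Fix such a $\tau\in[T_{i-1},T_i]$ with $\eps_i\le\eta^2$, and replace $v$ by zero after $\tau$. We still have $\int K|v|^2\,dt\le\eta^2$. We claim that
\begin{equation}\label{ind}
|y(T_j)|\le\eps_j\eta,\qquad|\psi(T_j)y(T_j)|\le\eps_j\eta^2\qquad(0\le j\le i).
\end{equation}
For $j=i$, this follows from \eqref{radius}. If it holds for $j+1$, then $\sigma_j\le2\eps_{j+1}\eta\le1/A_j$ by the choice of $K$. By \eqref{step} and \eqref{eps},
$$|y(T_j)|\le2A_j\eps_{j+1}\eta\le\eps_j\eta,\qquad
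|\psi(T_j)y(T_j)|\le(\eps_{j+1}+4A_j\eps_{j+1}^2)\eta^2\le\eps_j\eta^2 .$$
This proves \eqref{ind}.

Now choose $j$ with $\eps_{j+1}\le\eta<\eps_j$, and put $T=T_{j+1}$. Since $\eps_i<\eta$, we have $j+1\le i$. By \eqref{ind} and \eqref{eps},
$$|y(T)|\le\eta^2,\qquad|\psi(T)y(T)|\le\eta^3,\qquad C_T\le\ln(1/\eta).$$
In Lemma~\ref{barrier}, we therefore have $\sigma\le2\eta$ and $C_T\sigma\le2\eta\ln(1/\eta)\le1/2$. That lemma gives
$$\delta\le\eta^3+\delta/2+10\,\eta^3\ln(1/\eta),$$
which implies the assertion.
\end{proof}

Suppose that $V^{inf}(t_0,\cdot)$ is H\"older continuous near $x^*(t_0)$ with an exponent $\alpha\in(2/3,1]$. Then so is $W(t_0,\cdot)$, and $W(t_0,b_\delta)<C\delta^\alpha$ for small $\delta>0$. Lemma~\ref{lower} with $\eta^2=C\delta^\alpha$ gives $\delta=O(\delta^{3\alpha/2}\ln(1/\delta))$, which is false. Thus (2) fails, and Theorem~\ref{main} is proved. \qed

\begin{proof}[Proof of necessity in Theorem~\ref{semi}]
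Take any abnormal ray with $|\psi(t_0)|=1$. Construct $f_0$ as above, omitting the last condition in \eqref{eps}. The proof of \eqref{ind} uses neither the sign of $I_\psi$ nor the sign of $\delta$. Its case $j=0$ gives $W(t_0,b_\delta)\ge\min(|\delta|,\eps_0^2)$ for all real $\delta$. Since $W(t_0,b_0)=0$ and $\varphi(t_0,\cdot)$ is smooth, $V^{inf}(t_0,\cdot)$ is not semiconcave near $b_0$.
\end{proof}

\section{On Bounded Controls}\label{comp}

We turn to nonlinear systems $\dot x=f(t,x,u)$ whose controls are measurable functions with values in a compact metric space $P$. Assume that $f$ has sublinear growth in $x$. Assume also that $f$ is $C^3$ and $f_0$ is $C^2$ in $(t,x)$, and that these functions and derivatives are continuous in $(t,x,u)$. Put $\xi=(t,x)$ and $F=(1,f)$.

A \emph{relaxed control} is a measurable family $\nu_t$ of probability measures on $P$. Its motions solve $\dot\xi=F^t(\xi)$, where $F^t(\xi)=\int F(\xi,u)\,d\nu_t(u)$. Every sequence of controls has a subsequence that converges to a relaxed control weakly against integrands in $L^1(0,T;C(P))$, for all $T$. If the initial points converge, the motions then converge locally uniformly \cite{Warga}.

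\begin{definition}
A \emph{relaxed abnormal ray} consists of a relaxed process on $[t_0,\infty)$ and a nonzero solution of $-\dot\Psi=\Psi\,\partial_\xi F^t(\xi(t))$ such that
$$\Psi(t)F(\xi(t),p)\le0\quad\forall t\geq t_0,\ p\in P,\qquad\Psi(t)F^t(\xi(t))=0\quad\text{a.e.}$$
Then $(\xi,0,\Psi)$ is an abnormal ray of the auxiliary control-affine system $\dot\xi=(1+v)F^t(\xi)$. The \emph{index} of the relaxed ray is the index of this ray, computed over bounded closed variations.
\end{definition}

Such a co-state has the form $\Psi=(-h,\psi)$ with $h(t)=\max_{p\in P}\psi(t)f(\xi(t),p)$; by continuity, this holds for all $t$. The variation $v$ changes the pace at which the control is played. For bang-bang controls it moves the switching times, as in \cite{AG}.

\begin{theorem}\label{bounded}
Let $\V:\R_{\ge0}\times\R^m\to\R$ satisfy DPP, and let $t_0>0$. Suppose that, in some smooth coordinates $(w,z)$ of space-time near $(t_0,b)$,
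$$\V=R(w)S(z),\qquad\text{with $R$ positive and Lipschitz.}$$
Suppose also that every relaxed abnormal ray from $(t_0,b)$ whose covector $\Psi(t_0)$ annihilates the vectors $\partial/\partial w_i$ has index greater than $m+2$.

Then $\V$ is Lipschitz near $(t_0,b)$.
\end{theorem}

No lower bound on $\V$ is needed here. If $\V=R(t)S(x)$, only the rays with $h(t_0)=0$ matter. There are none when $0$ is interior to the convex hull of $f(t_0,b,P)$, which is the situation of \cite[Corollary~6.3]{Kh}; that result, however, needs less smoothness.

\begin{proof}
Let $(w_*,z_*)$ be the coordinates of $(t_0,b)$. Take $z_n,z_n'\to z_*$ with $\delta_n=|z_n'-z_n|>0$. Let $(t_n,b_n)$ be the point with coordinates $(w_*,z_n)$. Choose processes $(x_n,u_n)$ from these points such that
\begin{equation}\label{near2}
J(t_n,b_n;u_n,T)+\V(T,x_n(T))\le\V(t_n,b_n)+\delta_n\qquad\forall T\in[t_n,n].
\end{equation}
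Along a subsequence, they converge to a relaxed process from $(t_0,b)$.

For a unit covector $\lambda$, let $\Psi$ solve the adjoint equation with $\Psi(t_0)=\lambda\,dz$. By assumption, one of the following holds:
\begin{itemize}
\item[(a)] $\int v\,\Psi F^t\,dt\ne0$ for some bounded, compactly supported $v$;
\item[(b)] $I_\Psi$ is negative definite on an $(m+3)$-dimensional space of bounded closed variations;
\item[(c)] $\Psi(\tau)F(\xi(\tau),p)>0$ for some $\tau>t_0$ and $p\in P$.
\end{itemize}
Each property is open in $\lambda$. Hence finitely many functions $v_i$ and pairs $(\tau_j,p_j)$ serve all $\lambda$. List each pair $m+3$ times, extend the $v_i$ by zero before $t_0$, and take $T$ beyond all the supports and all the $\tau_j$.

For small parameters $(a,c)$, integrate
$$\dot\xi=\Big(1+\sum a_iv_i(t)\Big)F(\xi,u_n(t))$$
backward from $(T,x_n(T))$, with $t$ running from $T$ to $t_n$. At each $t=\tau_j$, interrupt the integration and follow the field $F(\cdot,p_j)$ backward for time $c_j^2$. When parametrized by its own time coordinate, the resulting curve is a motion of the original system with an ordinary control. Let $E_n(a,c)$ be its initial point in space-time and $j_n(a,c)$ its cost.

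On a fixed ball, the $E_n$ are bounded in $C^3$ and the $j_n$ in $C^2$. The $E_n$ converge pointwise, hence in $C^2$, to the analogous map $E$ for the relaxed process. Its $a$-derivatives satisfy \eqref{first} and \eqref{second} for the auxiliary system. Moreover, $E_c(0)=0$ and
$$\Psi(t_0)E_{cc}(0)(c,c)=-2\sum_j c_j^2\,\Psi(\tau_j)F(\xi(\tau_j),p_j).$$
Put $\Phi_n=z\circ E_n$, $\Phi=z\circ E$, and $\ell_n=\big(j_n'(0),(w\circ E_n)'(0)\big)$. On $\ker E'(0)$, we have $\lambda\Phi''(0)=\Psi(t_0)E''(0)$. By (a)--(c), Lemma~\ref{cover} applies with $s+q=m+2$ and $y_n=z_n'$.

We obtain a motion from a point $(w_n',z_n')$ to $(T,x_n(T))$, with $|w_n'-w_*|\le C\delta_n$ and cost at most $j_n(0)+C\delta_n$. By DPP and \eqref{near2},
$$R(w_n')S(z_n')\le R(w_*)S(z_n)+(C+1)\delta_n .$$
Every pair of sequences $z_n,z_n'$ has a subsequence with this property. Since $R$ is positive and Lipschitz, there is therefore $C'$ such that
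$$S(z')\le S(z)+C'|z'-z|\big(1+|S(z)|\big)$$
for all $z,z'$ near $z_*$. Taking $z=z_*$ bounds $S$ from above. Taking $z'=z_*$ bounds it from below where $C'|z-z_*|\le1/2$. Hence $S$ is Lipschitz near $z_*$.
\end{proof}

\section{Examples}

\begin{example}\label{popov}
Let $(A,B)$ be a controllable pair, and let $Q$ be a symmetric bilinear map with values in $\R^d$. Consider
$$\dot y=Ay+Bu,\qquad\dot z=Q(y,y).$$
For the controllability of such systems, see \cite{BM,Brockett}. \emph{The conditions of Theorem~\ref{main} hold if and only if, for each nonzero $\lambda\in\R^d$, there are $\omega\in\R$ and complex vectors $Y,U$ with}
\begin{equation}\label{freq}
i\omega Y=AY+BU,\qquad\lambda Q(Y,\overline Y)>0 .
\end{equation}

Indeed, write the co-state of an abnormal ray as $(p,\lambda)$. Here $\lambda$ is constant, and $\lambda\ne0$ by controllability. Closed variations are the compactly supported solutions of $\dot\eta=A\eta+Bv$, $\eta(t_0)=0$, that satisfy the $d$ conditions $\int Q(y,\eta)\,dt=0$. The form \eqref{form} equals $-2\int\lambda Q(\eta,\eta)\,dt$.

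We now use the classical frequency argument \cite{Willems}. If \eqref{freq} has no solution for some $\lambda\neq0$, Plancherel's theorem shows that the ray with $y\equiv0$, $u\equiv0$, and co-state $(0,\lambda)$ has index zero. If \eqref{freq} has a solution, then $\lambda Q(\eta,\eta)$ has positive mean along the real or the imaginary part of $e^{i\omega t}Y$. Follow this motion for a long time, and join its ends to the origin by controllability. This gives a compactly supported solution with $\int\lambda Q(\eta,\eta)\,dt>0$. Its disjoint translates show that the index is infinite, even after $d$ linear conditions are imposed.

For instance, extend the double integrator of \cite[Example~7.2]{Kh} to
$$\dot y_1=u,\qquad\dot y_2=y_1,\qquad\dot z=y_1^2-\kappa y_2^2 .$$
Then $Q(Y,\overline Y)=(\omega^2-\kappa)|Y_2|^2$, so the conditions hold exactly when $\kappa>0$. For $\lambda=-1$, the form is $2\int(\dot\eta_2^2-\kappa\eta_2^2)\,dt$, which has finite index on every bounded interval. Thus, for $\kappa>0$, all finite solutions are locally Lipschitz in the state, although the hypothesis of \cite{AL} fails on every finite horizon.
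\end{example}

\begin{example}\label{cubic}
The exponents in Theorem~\ref{main} are sharp. Identify $\R^3$ with $\C\times\R$, and consider
$$\dot\zeta=u,\qquad\dot z=\operatorname{Re}\zeta^3,\qquad u\in\C .$$
The ray $\zeta\equiv0$ with co-state $dz$ has $I_\psi\equiv0$, so condition (5) fails. Nevertheless, \emph{the system is $\frac13$-controllable to motions, and, for every regular cost, every finite solution is locally $\frac23$-H\"older in the state.}

Take a process on $[t_0,t_0+1]$. The constants below depend only on $f_0$, $t_0$, and bounds for the initial point and for $\|u\|_{L^2}$. We shall move the initial point by a small vector of length $\delta$, keeping the terminal point fixed. Adding an affine function of $t$ to $\zeta$ corrects $\zeta(t_0)$. This changes the control, the cost, and $z(t_0)$ by $O(\delta)$. It remains to shift $z(t_0)$ by $O(\delta)$.

Fix a smooth real function $\theta$ that vanishes at both ends and satisfies $\int\theta^3\,dt=1$. Replace $\zeta$ by $\zeta+a\theta$, where $a\in\C$ and $|a|\le1$. Then $z(t_0)$ decreases by $q(a)$, where $q$ is the real part of a monic cubic polynomial and $q(0)=0$. Completing the square in \eqref{taylor}, we see that the cost increases by at most $C(|a-a_0|^2-|a_0|^2)$. After enlarging $C$, we have $|a_0|\le1/4$.

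For small $\sigma>0$, put $\varrho^2=|a_0|^2+\sigma$. Let $M$ be the maximum of $q$ on the disc $|a-a_0|\le\varrho$. The function $M-q$ is harmonic and nonnegative there. Its third harmonic on the boundary has amplitude $\varrho^3$, so its mean $M-q(a_0)$ is at least $\varrho^3/2$. By Harnack's inequality,
$$M=M-q(0)\ge\frac{\varrho-|a_0|}{\varrho+|a_0|}\cdot\frac{\varrho^3}{2}\ge\frac{\sigma\varrho}{8}\ge\frac{\sigma^{3/2}}{8}.$$
The same bound holds for $-q$. Hence every shift of size at most $\sigma^{3/2}/8$ is achieved at an extra cost of at most $C\sigma$.

The total extra cost is thus $O(\delta^{2/3})$. Using this estimate in place of Lemma~\ref{transfer} in the proof of Theorem~\ref{local} gives the H\"older continuity. The same argument with $a_0=0$ gives $|a|=O(\delta^{1/3})$, and hence the controllability.
\end{example}

\begin{example}
Consider the Dubins car \cite{Dubins}:
$$\dot x_1=\cos\phi,\qquad\dot x_2=\sin\phi,\qquad\dot\phi=u,\qquad u\in[-1,1].$$
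Reaching a point just behind the car takes time at least $\pi/2$, so the optimal-time function is discontinuous. Let $f_0$ be as in Section~\ref{comp}. \emph{Every real-valued solution of DPP of the form $R(t)S(x_1,x_2,\phi)$, with $R$ positive and locally Lipschitz, is locally Lipschitz.} In particular, for $f_0=e^{\mu t}g(x_1,x_2,\phi,u)$, the function $V^{inf}$ is locally Lipschitz if it is finite everywhere. Here $\mu\in\R$ is arbitrary, and no growth condition is imposed on $g$.

By Theorem~\ref{bounded}, it suffices to show that every ray with $h(t_0)=0$ has infinite index. Since the system is autonomous, $h\equiv0$. The components $\psi_1,\psi_2$ are constant, and
$$\psi_1\cos\phi+\psi_2\sin\phi+|\psi_3|=0 .$$
Hence $(\psi_1,\psi_2)\ne0$. After a rotation and a normalization, $(\psi_1,\psi_2)=(-1,0)$. Then $|\psi_3|=\cos\phi$ and $\dot\psi_3=-\sin\phi$. The zeros of $\psi_3$ are simple, so the control is ordinary and equals $\operatorname{sign}\psi_3$. Modulo $2\pi$, the angle $\phi$ oscillates between $-\pi/2$ and $\pi/2$, and the path is an infinite chain of half-circles.

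Take four consecutive half-circles, the first of which starts at $\phi=-\pi/2$. Let $v$ equal $1/\pi$ on the first two and $-1/\pi$ on the last two. The variation $av$ changes their lengths to $\pi+a$, $\pi+a$, $\pi-a$, $\pi-a$. The total time and the total turn are unchanged, while the displacement changes from $(8,0)$ to $(4+4\cos a,\,0)$.

Do this on $N$ disjoint blocks with parameters $a_1,\dots,a_N$, keeping the terminal point fixed. The initial point moves only in $x_1$, by $4\sum(1-\cos a_j)$. Thus the variations are closed, and \eqref{second} gives $I_\Psi=-4\sum a_j^2$. Since $N$ is arbitrary, the index is infinite.
\end{example}

\end{document}
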